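\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Dir}{Dir}
\def\bZ{\mathbb{Z}}
\def\ep{\varepsilon}

\title{The cost of exact conditional distributions for the nested Dirichlet process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exact computation of predictive probabilities for the nested Dirichlet process on a state space with $L\ge2$ points, under any fixed prior with positive rational parameters. We show that $n$ observations can be handled in time $\exp(O(n^{1-1/L}))$, and that the problem is \#P-hard, even for $L=2$. Under the randomized exponential time hypothesis, the exponent $1-1/L$ is optimal in the worst case. Under the same hypothesis, no algorithm is both subexponential in the number of rows and polynomial in $n$. The lower bounds also apply to Monte Carlo methods that are asked for a sufficiently large multiple of $n\log^2n$ correct digits.

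\bigskip
\noindent{\bf AMS subject classifications:} Primary 62G05; secondary 68Q17, 60G57

\smallskip
\noindent{\bf Keywords and phrases:} Dirichlet processes, exact inference, exponential time hypothesis, vector partitions, Behrend's construction
\end{abstract}

\section{Introduction}

\subsection{Motivation and main objective}

Suppose we have watched $M$ agents choose repeatedly among $L$ possible actions, and have recorded $n$ actions altogether. We would like to know the probability that a given agent will take a given action next. Under the nested Dirichlet process (NDP) of \cite{RDG}, this probability is a ratio of two sums, each running over all ways of dividing the agents into groups. For $L=2$, the agents can be thought of as coins, and the model is the one studied by Berry and Christensen \cite{BC} and by Liu \cite{Liu}.

Donald and Swanson \cite{DS} set exact computation aside on the ground that its cost is exponential in the sample size. They obtain the posterior instead as a limit of weighted simulations. Our objective is to find out how far such a result can be improved in the direction of exactness. Could a better formula replace the limit? Could a better simulation deliver many correct digits at a moderate cost?

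Fix $L\ge2$ and any NDP prior with positive rational parameters. We show that exact prediction is \#P-hard and that, under the randomized exponential time hypothesis (rETH), its worst-case cost is
\begin{equation}\label{answer}
  \exp\big(n^{1-1/L+o(1)}\big).
\end{equation}
The upper bound is unconditional. Thus, on a fixed finite state space, the cost is not exponential in $n$. For coins, time $\exp(O(\sqrt n))$ suffices. On the other hand, the assertion in \cite{DS} that the work is exponential in the number of rows is correct in a strong sense: under rETH, no algorithm runs in time $e^{o(M)}n^{O(1)}$.

Our lower bounds concern worst-case data and high precision. They leave open the cost of approximation to a fixed accuracy.

\subsection{The role of prime denominators}\label{S:idea}

The prior is fixed, so a hard problem must be encoded in the row counts alone. To see how this can be done, take coins with a uniform base distribution for their biases and with concentration $1$. If the $m$th coin is flipped $N_m$ times, the probability that every flip lands heads is
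\begin{equation}\label{heads}
  Z=\frac1{M!}\sum_\pi\prod_{B\in\pi}\frac{(|B|-1)!}{1+\sum_{m\in B}N_m},
\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,M\}$. Suppose $n=k(p-1)$ with $p$ prime. A term of the sum has $p^k$ in its denominator only when every block accounts for exactly $p-1$ flips. Hence $p^kM!\,Z$, reduced modulo $p$, is a weighted count of the solutions to a packing problem.

Two further steps lead to \eqref{answer}. We need a version of this observation that works for every rational prior and packs vectors of dimension $L-1$. We also need packing problems that remain hard when $M$ vectors are crowded into a box of volume only $M^{1+o(1)}$.

\subsection{Other related work}

The closest algorithmic work is that of Koivisto and Sood \cite{KS}, who sum exactly over partitions with Dirichlet--multinomial blocks, and of Kohonen and Corander \cite{KC}, whose method evaluates our likelihood in $2^Mn^{O(1)}$ operations. Under rETH, our results show that the factor $2^M$ cannot be made subexponential. Lin, Sturmfels, and Xu \cite{LSX} integrate finite mixtures exactly by expanding the likelihood as a polynomial, which is also the first step of our algorithm. Maennel \cite{Mae} reduces the permanent to exact inference in latent Dirichlet allocation, where the model parameters are part of the input. We know of no published hardness result for the NDP with a fixed prior on a fixed finite state space.

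Our proof borrows several ideas. Brightwell and Winkler \cite{BW} used the divisibility of factorials by primes to isolate terms in a counting problem. Appending a squared norm to a lattice point is Behrend's device \cite{Beh}, and Behrend-type sets were used for Subset Sum lower bounds in \cite{ABHS}. Embedding a formula in a grid of high dimension follows Marx and Sidiropoulos \cite{MS}. For exponential-time lower bounds on packing problems in other parameter regimes, see \cite{JLL,BDW}.

\subsection{Outline of paper}

Section \ref{S:back} fixes the notation and states the results we quote. Section \ref{S:alg} gives the algorithm. In Section \ref{S:sys}, we convert Boolean formulas into packing problems with small vectors. Section \ref{S:low} converts these into data and contains our main results, Theorem \ref{T:main} and Corollary \ref{C:digits}. Section \ref{S:ex} gives examples.

\section{Notation and background}\label{S:back}

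\subsection{General notation}

Let $S=\{0,\dots,L-1\}$ with $L\ge2$, and put $D=L-1$. Fix positive rational numbers $\kappa,\alpha_0,\dots,\alpha_D$, let $q\ge2$ be a common denominator for them, and let $\ep=\sum_\ell\alpha_\ell$. We call these parameters the \emph{prior}. All constants may depend on the prior. In the notation of \cite{DS}, $\alpha_\ell=\ep\varrho(\{\ell\})$.

Let $\varpi$ be a Dirichlet process with concentration $\kappa$ and base measure $\Dir(\alpha_0,\dots,\alpha_D)$. Given $\varpi$, the probability vectors $\mu_1,\mu_2,\dots$ are independent with law $\varpi$. Given these, all actions are independent, and those of agent $m$ have law $\mu_m$.

The observed actions of agent $m$ form the $m$th row of an array. We summarize the array by $y=(y_1,\dots,y_M)$, where the nonzero vector $y_m=(y_{m0},\dots,y_{mD})$ counts the actions of each kind in row $m$. For a vector $s$ of nonnegative integers, $|s|$ is the sum of its entries. The \emph{sample size} is $n=\sum_m|y_m|$. A set used as a subscript denotes summation, so that $y_B=\sum_{m\in B}y_m$.

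We write $(a)_j=a(a+1)\cdots(a+j-1)$. For a prime $p$, the exponent of $p$ in a rational number $a$ is $\ord_pa$, and $a\equiv a'\pmod p$ means $\ord_p(a-a')\ge1$.

\subsection{The likelihood}

Any particular array with counts $y$ has probability
\[
  Z(y)=E\prod_{m=1}^M\prod_{\ell=0}^D\mu_m(\ell)^{y_{m\ell}}.
\]
The \emph{prediction problem} is the following. Given an array, written out entry by entry, an index $m\le M+1$, and $\ell\in S$, return as a fraction the conditional probability that the next action of agent $m$ is $\ell$. The answer is $Z(y')/Z(y)$, where $y'$ includes the additional action. Conversely, revealing an array one entry at a time, row by row, expresses $Z(y)$ as a product of $n$ such answers.

By the P\'olya urn description of the Dirichlet process \cite{BM},
\begin{equation}\label{urn}
  \mu_j\mid\mu_1,\dots,\mu_{j-1}\;\sim\;
  \frac{\kappa\Dir(\alpha_0,\dots,\alpha_D)+\sum_{i<j}\delta_{\mu_i}}{\kappa+j-1}.
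\end{equation}
Iterating this gives the standard formula \cite{Ant,Lo}
\begin{equation}\label{part}
  (\kappa)_M\,Z(y)=\sum_\pi\prod_{B\in\pi}g(B),
\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,M\}$, and
\[
  g(B)=\kappa\,(|B|-1)!\,F(y_B),\qquad
  F(s)=\frac{\prod_\ell(\alpha_\ell)_{s_\ell}}{(\ep)_{|s|}}.
\]

\begin{lemma}\label{L:den}
Let $\Delta_n=\prod_{i=0}^{n-1}(q\kappa+qi)(q\ep+qi)^{\lfloor n/(i+1)\rfloor}$. If $y$ has sample size at most $n$, then $\Delta_nZ(y)$ is an integer in $[1,\Delta_n]$. Moreover, $\log\Delta_n=O(n\log^2n)$.
\end{lemma}

\begin{proof}
The number $\kappa^{|\pi|}/(\kappa)_M$ is an integer divided by $\prod_{i<M}(q\kappa+qi)$, and $F(s)$ is an integer divided by $\prod_{i<|s|}(q\ep+qi)$. At most $n/(i+1)$ blocks of a partition have $|y_B|>i$. Since $M\le n$ and $0<Z(y)\le1$, the first claim follows from \eqref{part}. The second follows by summing logarithms.
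\end{proof}

\subsection{Hardness assumptions}

A \emph{formula} $\varphi$ is a conjunction of $\nu\ge2$ clauses, each a disjunction of one, two, or three literals. Let $\#\varphi\le2^{3\nu}$ be the number of satisfying assignments to the variables occurring in $\varphi$. Computing $\#\varphi$ is \#P-complete \cite{Val}.

A randomized algorithm is required to succeed with probability at least $2/3$ on every input. The hypothesis rETH states that, for some $c>0$, no such algorithm decides the satisfiability of formulas in $j$ variables in time $O(e^{cj})$. We use the following result of \cite{CIKP}, in the form given in \cite[Theorem 2.1]{Dell}.

\begin{thm}\label{T:unique}
Under rETH, no randomized algorithm computes $\#\varphi$ in time $e^{o(\nu)}$, even given the promise that $\#\varphi\in\{0,1\}$.
\end{thm}

\section{A subexponential algorithm}\label{S:alg}

The algorithm first eliminates one action, using the fact that probabilities sum to one. It then applies \eqref{urn} to the moments of $\varpi$.

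\begin{thm}\label{T:alg}
The likelihood $Z(y)$ can be computed, and the prediction problem solved, by a deterministic algorithm in time $\exp((c_L+o(1))n^{1-1/L})$, where
\[
  c_L=\frac{L}{L-1}\big((L-1)\zeta(L)\big)^{1/L}
\]
and $\zeta$ is the Riemann zeta function.
\end{thm}

\begin{proof}
Let $\mathcal P_n$ be the collection of multisets $\{u_1,\dots,u_j\}$ of nonzero vectors in $\bZ_{\ge0}^D$ with $\sum_i|u_i|\le n$. We first compute $Z(y)$ in time $|\mathcal P_n|\,n^{O(1)}$.

For $u\in\bZ_{\ge0}^D$, let $\theta^u$ be the corresponding monomial in $\theta_1,\dots,\theta_D$, and let $X_u=\int\theta^u\,\varpi(d\theta)$. In particular, $X_0=1$. Substituting $\theta_0=1-\theta_1-\dots-\theta_D$, write
\[
  \prod_{\ell=0}^D\theta_\ell^{y_{m\ell}}=\sum_{|u|\le|y_m|}a_{mu}\theta^u.
\]
The $a_{mu}$ are integers with $\sum_u|a_{mu}|\le L^{|y_m|}$. Conditioning on $\varpi$ gives
\begin{equation}\label{expand}
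  Z(y)=E\prod_{m=1}^M\sum_ua_{mu}X_u.
\end{equation}
Multiply out the product one factor at a time, treating the $X_u$ with $u\ne0$ as indeterminates. Each factor has at most $(n+1)^D$ terms. The monomials of each partial product are indexed by members of $\mathcal P_n$, and their coefficients are at most $L^n$ in absolute value.

It remains to tabulate $\psi(u_1,\dots,u_j)=E[X_{u_1}\cdots X_{u_j}]$ on $\mathcal P_n$. This is the likelihood of an array with row counts $(0,u_1),\dots,(0,u_j)$. Hence $\psi(\emptyset)=1$ and, by \eqref{urn},
\begin{multline*}
  (\kappa+j-1)\,\psi(u_1,\dots,u_j)=\kappa F(0,u_j)\,\psi(u_1,\dots,u_{j-1})\\
  +\sum_{i<j}\psi(u_1,\dots,u_i+u_j,\dots,u_{j-1}).
\end{multline*}
The multisets on the right belong to $\mathcal P_n$ and have $j-1$ members, so we can fill the table in order of increasing $j$. By Lemma \ref{L:den}, its entries have polynomially many bits.

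Finally, for $0<t\le1$, the generating function of these multisets and the bound $(1-e^{-x})^{-1}\le1+1/x$ give
\begin{align*}
  \log|\mathcal P_n|&\le nt-\sum_{u\ne0}\log(1-e^{-t|u|})
  =nt+\sum_{i\ge1}\frac{(1-e^{-it})^{-D}-1}{i}\\
  &\le nt+\zeta(L)t^{-D}+O(t^{1-D}).
\end{align*}
Taking $t=(D\zeta(L)/n)^{1/L}$ completes the proof.
\end{proof}

\begin{rmk}
For $L=2$, the table is indexed by integer partitions, and $c_2=\pi\sqrt{2/3}$ is the Hardy--Ramanujan constant. Had we not eliminated $\theta_0$, the same argument would have given the exponent $1-1/(L+1)$.
\end{rmk}

\section{Zero-sum systems}\label{S:sys}

This section is purely combinatorial. We state its result in Section \ref{S:sysdef} and prove it in Section \ref{S:syspf}, after two preparatory steps.

\subsection{The packing problem}\label{S:sysdef}

Let $r\ge6$ and $H\ge1$ be integers. An \emph{$(r,H)$-system} is a list of vectors $z_1,\dots,z_M\in\{-H,\dots,H\}^D$, with $M=rk$, in which $k$ indices are called \emph{anchors} and the others \emph{tokens}, such that
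\begin{enumerate}[(i)]
\item $z_1+\dots+z_M=0$, and
\item every nonempty set $B$ with $|B|\le r$ and $z_B=0$ consists of one anchor and $r-1$ tokens.
\end{enumerate}
The sets in (ii) are called \emph{good}. A \emph{solution} is a partition of $\{1,\dots,M\}$ into good sets.

\begin{prop}\label{P:sys}
From a formula $\varphi$ with $\nu$ clauses, we can construct an $(r,H)$-system with exactly $\#\varphi$ solutions in either of the following ways.
\begin{enumerate}[(a)]
\item For any $r\ge6$, in time polynomial in $r\nu$, with $M=O(r\nu)$ and $H=(r\nu)^{O(1)}$.
\item For fixed $r\ge6$, in time polynomial in $\nu$, with
\[
  M\le\nu\,e^{O(\sqrt{\log\nu})}\quad\text{and}\quad H\le\nu^{1/D}e^{O(\sqrt{\log\nu})}.
\]
\end{enumerate}
\end{prop}

\subsection{From formulas to networks}

A \emph{network} is a loopless multigraph of maximum degree at most $5$, with edge weights $\omega(e)\in\{1,2,3\}$ and vertex demands $\beta(v)\in\{0,\dots,4\}$, such that $\sum_e\omega(e)=\sum_v\beta(v)$. An orientation is \emph{feasible} if the edges directed into each vertex $v$ have total weight exactly $\beta(v)$. The gadgets below are in the spirit of the constraint graphs of \cite{HD}.

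\begin{lemma}\label{L:net}
We can construct in polynomial time a network with $O(\nu)$ vertices and exactly $\#\varphi$ feasible orientations.
\end{lemma}

\begin{proof}
As in \cite{Tov}, replace a variable with $j\ge2$ occurrences by $j$ new variables, one per occurrence, and add a cycle of $j$ implications forcing them to be equal. This preserves $\#\varphi$. There are now $\nu'=O(\nu)$ clauses, and each variable occurs at most three times.

For a variable with $j$ occurrences, create a vertex of demand $j$ for each of its two literals, and join them by a \emph{variable edge} of weight $j$. For a clause $C$ with $|C|$ literals, create vertices $C$ and $C'$ of demands $4$ and $|C|-1$, joined by two edges of weights $1$ and $2$. For each occurrence of a literal $\lambda$ in $C$, add \emph{occurrence edges} of weight $1$ joining $\lambda$ to $C$ and $\neg\lambda$ to $C'$. All degrees are at most $5$. If there are $J$ occurrences in all, then the weights and the demands both sum to $3J+3\nu'$.

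Call a literal true if its variable edge is directed into it. The demands of the literals are met if and only if all occurrence edges point away from true literals and into false ones. Suppose this is so, and that $C$ has $i$ true literals. The two edges between $C$ and $C'$ can bring any weight $j\in\{0,1,2,3\}$ into $C$, each in exactly one way. The demands of $C$ and $C'$ then both read $i+j=4$. This has one solution if $i\ge1$ and none if $i=0$.
\end{proof}

To \emph{subdivide} an edge of weight $\omega$, replace it by a path of two edges of weight $\omega$ whose middle vertex has demand $\omega$. The result is again a network. A feasible orientation must direct both edges the same way along the path, so the number of feasible orientations is unchanged.

\subsection{Layouts in a grid}

The vertices and edges of a network are its \emph{elements}. Let $\Gamma=\{0,\dots,w-1\}^d$. A \emph{layout} assigns a site $x(a)\in\Gamma$ to each element $a$, in such a way that each vertex and its incident edges together occupy either one site or two sites at Euclidean distance $1$. The \emph{load} is the largest number of elements at a site.

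\begin{lemma}\label{L:lay}
Let $w\ge2$. A network with at most $w^d$ vertices has a subdivision with a layout in $\Gamma$ of load $O(dw)$. These can be found in time polynomial in $w^d$.
\end{lemma}

\begin{proof}
We use the classical routing argument for switching networks \cite{Ben}. Every permutation $f$ of $\Gamma$ is a composition of $2d-1$ permutations that change only the coordinates $1,2,\dots,d,\dots,2,1$, respectively. This is trivial for $d=1$. For $d>1$, write $\Gamma=\{0,\dots,w-1\}\times\Gamma'$. Form a bipartite multigraph on two copies of $\Gamma'$, with an edge from $a$ to $a'$ for each relation $f(i,a)=(i',a')$. It is $w$-regular, so repeated bipartite matching colors its edges properly with $0,\dots,w-1$. If this edge has color $j$, then
\[
  (i,a)\mapsto(j,a)\mapsto(j,a')\mapsto(i',a')
\]
factors $f$ into three permutations. Apply induction to the middle one, on all slices $\{j\}\times\Gamma'$ at once.

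Carrying out each of the $2d-1$ stages by unit steps along a line gives a walk from every $x$ to $f(x)$. During one stage, a site is visited only by the $w$ walks on its line, at most once each. So each site is visited at most $(2d-1)w$ times in all.

Now put the vertices of the network at distinct sites. Each edge meets at most eight others, so we can split the edges greedily into nine matchings. For each matching, route the permutation that exchanges the sites of matched vertices. Every edge thereby receives a walk $x_0,\dots,x_j$ between the sites of its endpoints. Subdivide it into $j+1$ edges, placed in order at $x_0,\dots,x_j$, and place the $j$ new vertices in order at $x_1,\dots,x_j$. This is a layout of load at most $1+18(2d-1)w$.
\end{proof}

\subsection{Constructing the vectors}\label{S:syspf}

Consider a network with a layout of load $\Lambda$. Give each element $a$ a color $c(a)\in\{1,\dots,2\Lambda\}$ with the same parity as the coordinate sum of $x(a)$, using different colors for elements at the same site. Then distinct elements at equal or adjacent sites have different colors. Define
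\[
  \Phi(a)=\big(x(a),\ \|x(a)\|^2,\ 1,\ c(a),\ c(a)^2,\dots,c(a)^{12}\big)\in\bZ^{d+14},
\]
and extend $\Phi$ additively to multisets. For a vertex $v$, let $A_v$ be the multiset of size $r-1$ consisting of the edges at $v$ and $r-1-\deg v$ copies of $v$.

\begin{lemma}\label{L:rigid}
If $A$ is a multiset of elements with $\Phi(A)=\Phi(A_v)$, then $A=A_v$.
\end{lemma}

\begin{proof}
Let $x'$ and $x''$ be equal or adjacent sites containing all of $A_v$. The function $x\mapsto(x-x')\cdot(x-x'')$ is nonnegative on $\bZ^d$ and vanishes there only at $x'$ and $x''$. It is a linear combination of coordinates of $\Phi$, so its sum over $A$ equals its sum over $A_v$, which is zero. Hence $A$ also lies at these sites, where elements are determined by their colors.

Every polynomial of degree at most $12$ in the color has the same sum over $A$ as over $A_v$. There are at most six distinct colors $c_i$ in $A_v$. The polynomial $\prod_i(c-c_i)^2$ shows that $A$ uses no others. The Lagrange polynomials for the points $c_i$ show that the multiplicities agree.
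\end{proof}

\begin{proof}[Proof of Proposition \ref{P:sys}]
Take the network of Lemma \ref{L:net}, or a subdivision of it, with a layout to be chosen below. We first work in $\bZ^{d+15}$. For each edge $e$, create the two tokens $(\Phi(e),0)$ and $(\Phi(e),\omega(e))$. For each vertex $v$, create $r-1-\deg v$ tokens $(\Phi(v),0)$ and the anchor $-(\Phi(A_v),\beta(v))$. These vectors sum to zero, and their number is $r$ times the number of vertices.

One coordinate equals $1$ on tokens and $-(r-1)$ on anchors. So a nonempty zero-sum set of size at most $r$ has one anchor and $r-1$ tokens. By Lemma \ref{L:rigid}, such a set consists of the anchor of some $v$, all the tokens of $v$, and one token from each edge at $v$, chosen so that their last coordinates sum to $\beta(v)$. Conversely, every such choice has sum zero. Directing each edge toward the vertex whose block contains its token $(\Phi(e),\omega(e))$ is therefore a bijection from solutions to feasible orientations.

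To pass to $\bZ^D$, divide the coordinates into $D$ groups. Each group receives at most $\lceil d/D\rceil$ of the first $d$ coordinates, and the first group also receives the last $15$. The $i$th coordinate is bounded in absolute value by $R_i$, where $R_i=rw$ for $i\le d$ and $R_i=r(dw^2+(2\Lambda)^{12})$ otherwise. Replace the coordinates $(t_i)_{i\in G}$ in a group $G$ by the single integer
\[
  \sum_{i\in G}t_i\prod_{j\in G,\ j<i}(rR_j+1).
\]
This map is linear. If $|t_i|\le rR_i$ for all $i$, the integer vanishes only when every $t_i$ does, as we see by reducing modulo the successive radices. So the zero-sum sets of size at most $r$ are unchanged. We obtain an $(r,H)$-system with $\#\varphi$ solutions, where
\[
  M\le r\Lambda w^d,\qquad
  H=(r^2w+1)^{\lceil d/D\rceil}\big(r^2(dw^2+(2\Lambda)^{12})+1\big)^{15}.
\]

For (a), take $w=d=1$ and put every element at the only site, so that $\Lambda=O(\nu)$. For (b), let $d$ be the least positive integer such that $2^{d^2}$ is at least the number of vertices, let $w=2^d$, and use Lemma \ref{L:lay}. Then $d=O(\sqrt{\log\nu})$, $\Lambda\le2^{O(d)}$, and $w^d\le\nu2^{O(d)}$. Hence $M\le\nu2^{O(d)}$ and $H\le\nu^{1/D}2^{O(d)}$.
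\end{proof}

\section{Lower bounds for the NDP}\label{S:low}

We state the lower bounds in Section \ref{S:state}. In Section \ref{S:val}, we show how to read a number of solutions from a likelihood. Sections \ref{S:gen}--\ref{S:rect} construct the data, and Section \ref{S:pf} completes the proof.

\subsection{Exact and high-precision prediction}\label{S:state}

\begin{thm}\label{T:main}
Fix $L\ge2$ and positive rational numbers $\kappa,\alpha_0,\dots,\alpha_{L-1}$.
\begin{enumerate}[(i)]
\item The prediction problem is \#P-hard under polynomial-time Turing reductions.
\item There is a constant $C$ such that, under rETH, no randomized algorithm solves it in time
\[
  O\Big(\exp\big(n^{1-1/L}e^{-C\sqrt{\log n}}\big)\Big).
\]
\item Under rETH, no randomized algorithm solves it in time $e^{o(M)}n^{O(1)}$.
\end{enumerate}
If $\alpha_\ell=1$ for all $\ell$, these statements hold even for arrays in which all rows, except possibly the last, have the same length.
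\end{thm}

\begin{cor}\label{C:digits}
There is a constant $C'$ such that Theorem \ref{T:main} remains true when an absolute error of $2^{-C'n\log^2n}$ is allowed for $n\ge2$. Consequently, under rETH, for no $\delta>0$ can a randomized algorithm, given the data and an integer $b$, return the predictive probability to within $2^{-b}$ in time $\exp(O((n+b)^{1-1/L-\delta}))$.
\end{cor}

\begin{proof}
By Lemma \ref{L:den}, the answer $Z(y')/Z(y)$ has denominator at most $\Delta_{n+1}$. Distinct fractions of this kind differ by at least $\Delta_{n+1}^{-2}$. So the continued fraction algorithm recovers the answer in polynomial time from an approximation with error at most $\Delta_{n+1}^{-2}/3$. This gives the first claim. For the second, take $b=\lceil C'n\log^2n\rceil$ and use (ii).
\end{proof}

\subsection{Reading the likelihood modulo a prime}\label{S:val}

Consider an $(r,H)$-system with $k$ anchors, and an array $y$ with one row for each vector $z_m$. Inequalities between vectors are understood coordinatewise.

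\begin{lemma}\label{L:price}
Let $p$ be a prime and $g_0\ne0$ a rational number such that $g(B)=g_0$ for every good set $B$. Suppose there are real numbers $\gamma_1,\dots,\gamma_M$, with sum $-k\ord_pg_0$, such that every nonempty $B$ satisfies
\begin{equation}\label{price}
  \ord_pg(B)\ge-\gamma_B,\quad\text{with equality only if $|B|\le r$ and $z_B\le0$.}
\end{equation}
Then
\begin{equation}\label{cong}
  (\kappa)_M\,g_0^{-k}Z(y)\equiv\#\{\text{solutions}\}\pmod p.
\end{equation}
\end{lemma}

\begin{proof}
After division by $g_0^k$, every term of \eqref{part} has nonnegative order. If a term has order zero, then each of its blocks has $|B|\le r$ and $z_B\le0$. These vectors $z_B$ sum to zero, so they all vanish, and the partition is a solution. Conversely, a solution has $k$ blocks and contributes exactly $1$.
\end{proof}

We call the $\gamma_m$ \emph{prices}. To verify \eqref{price}, we use Legendre's formula in its form for rising factorials, familiar from the arithmetic of hypergeometric series \cite{Chr}. Let $p\nmid q$, and let $Q$ range over $p,p^2,\dots$. For $a>0$ with $qa\in\bZ$, let $\tau_Q(a)$ be the unique $\tau\in\{0,\dots,Q-1\}$ with $Q\mid q(a+\tau)$. Exactly $\lceil(j-\tau_Q(a))/Q\rceil$ of the integers $q(a+i)$, $0\le i<j$, are divisible by $Q$. Therefore $\ord_pF(s)=\sum_QV_Q(s)$, where
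\[
  V_Q(s)=\sum_\ell\Big\lceil\frac{s_\ell-\tau_Q(\alpha_\ell)}Q\Big\rceil
  -\Big\lceil\frac{|s|-\tau_Q(\ep)}Q\Big\rceil.
\]
Since $\ep=\sum_\ell\alpha_\ell$, we have $\sum_\ell\tau_Q(\alpha_\ell)=\tau_Q(\ep)+h_QQ$ for some $h_Q\in\{0,\dots,D\}$. Writing $x_\ell=(s_\ell-\tau_Q(\alpha_\ell))/Q$, we obtain
\begin{equation}\label{Vlow}
  V_Q(s)=\sum_\ell\lceil x_\ell\rceil-\Big\lceil\sum_\ell x_\ell\Big\rceil-h_Q\ \ge\ -h_Q\ \ge\ -D.
\end{equation}
Also $\tau_Q(a)\ge Q/q-a$, so that
\begin{equation}\label{Vzero}
  V_Q(s)=0\quad\text{if }Q\ge q(\ep+|s|).
\end{equation}
Finally, let $\langle a\rangle$ be the number in $(0,1]$ that differs from $a$ by an integer. If $\sigma\in\{1,-1\}$, $Q\equiv\sigma\pmod q$, and $Q\ge qa$, then
\begin{equation}\label{tau}
  \tau_Q(a)=\langle\sigma a\rangle Q-a.
\end{equation}
Indeed, the right side is an integer in $[0,Q)$ with the required divisibility.

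\subsection{Ordinary priors}\label{S:gen}

Call the prior \emph{exceptional} if $L=2$ and $\ep$ is an integer while $\alpha_0$ and $\alpha_1$ are not. Otherwise, call it \emph{ordinary}.

For an ordinary prior, we may fix $\sigma\in\{1,-1\}$ with $\sum_\ell\langle\sigma\alpha_\ell\rangle>1$. To see this, note that $\langle a\rangle+\langle-a\rangle$ is $2$ for integers and $1$ otherwise. If both sums were at most $1$, then $L=2$, neither $\alpha_\ell$ would be an integer, and both sums would equal $1$. The prior would then be exceptional.

\begin{prop}\label{P:gen}
For an ordinary prior, there is a constant $C_0$ with the following property. Given a $(6,H)$-system and a prime $p\ge C_0H$ with $p\equiv\sigma\pmod q$, we can construct $y$ and $g_0$ satisfying \eqref{cong} in time polynomial in $M$ and $p$. The rows have length at most $(L+1)p$.
\end{prop}

\begin{proof}
We increase $C_0$ finitely many times in what follows. In particular, we assume that $p$ divides none of $120$, $q$, and $q\kappa$. Put $\tau_\ell=\tau_p(\alpha_\ell)$ and $h=h_p$. By \eqref{tau}, $\sum_\ell\tau_\ell\ge(1+1/q)p-\ep\ge p$, so $h\ge1$. Define
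\[
  t=\Big(\tau_0+\frac{p+1}2,\ \tau_1+\frac{p+1}2,\ \tau_2,\dots,\tau_D\Big).
\]
If $\eta\in\bZ^L$, $t+\eta\ge0$, and $\sum_\ell|\eta_\ell|\le p/4$, then \eqref{Vlow} gives
\begin{equation}\label{corner}
  V_p(t+\eta)=-h+\#\{\ell\ge2:\eta_\ell>0\}+1_{\{\eta_0+\dots+\eta_D<0\}}.
\end{equation}
For $u\in\bZ^D$, let $Tu=(0,-(u_1+\dots+u_D),u_2,\dots,u_D)\in\bZ^L$. The entries of $Tu$ sum to $-u_1$. With $a=6DH$ and $\mathbf1=(1,\dots,1)$, define
\[
  \begin{array}{lll}
  y_m=Tz_m+a\mathbf1, & \gamma_m=1/12, & \text{if $m$ is a token},\\[2pt]
  y_m=t+Tz_m-5a\mathbf1,\quad & \gamma_m=h-5/12,\quad & \text{if $m$ is an anchor}.
  \end{array}
\]
For large $C_0$, all entries are positive and $|y_m|\le(L+1)p$. A good set has $y_B=t$, so we take $g_0=120\kappa F(t)$. By \eqref{Vzero} and \eqref{corner}, $\ord_pg_0=-h$. The prices sum to $kh$, as required.

We now check \eqref{price}, noting that $\ord_pg(B)\ge\ord_pF(y_B)$. Let $j=|B|$ and $C_1=q(\ep+L+1)$. By \eqref{Vzero}, only powers $Q<C_1jp$ contribute to $\ord_pF(y_B)$. Hence, by \eqref{Vlow},
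\[
  \ord_pF(y_B)\ge-D\big(1+\log_2(C_1j)\big).
\]
Every price is at least $1/12$, so this exceeds $-\gamma_B$ for all $j>J$, where $J$ depends only on the prior.

Suppose $j\le J$. Taking $C_0\ge C_1J$, we have $\ord_pF(y_B)=V_p(y_B)$. There are three cases.

If $B$ has no anchor, then $|y_B|=O(H)$, and \eqref{Vzero} gives $V_p(y_B)=0>-\gamma_B$.

If $B$ has two or more anchors, then $\gamma_B\ge2h-5/6>h$, while $V_p(y_B)\ge-h$.

If $B$ has one anchor and $i$ tokens, then $\gamma_B=h+(i-5)/12$ and $y_B=t+\eta$, where $\eta=Tz_B+(i-5)a\mathbf1$. The entries of $\eta$ are $O(H)$, so \eqref{corner} applies. For $i>5$, it gives $V_p(y_B)\ge-h>-\gamma_B$. For $i<5$, we have $\sum_\ell\eta_\ell\le5H-La<0$, so $V_p(y_B)\ge1-h>-\gamma_B$. For $i=5$, it shows that $V_p(y_B)+\gamma_B$ is the number of positive coordinates of $z_B$.

Thus \eqref{price} holds, and Lemma \ref{L:price} applies.
\end{proof}

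\subsection{Exceptional priors}

For an exceptional prior, the preceding argument has $h=0$, and nothing in it penalizes large blocks. We remove them instead with the factor $(|B|-1)!$, by making the size of a good set equal to the prime.

\begin{prop}\label{P:exc}
For an exceptional prior, there is a constant $C_0$ with the following property. Given a prime $p\ge C_0$ with $p\equiv1\pmod q$ and a $(p,H)$-system, we can construct $y$ and $g_0$ satisfying \eqref{cong} in time polynomial in $M$, $p$, and $H$. The rows have length $O(p^2H)$.
\end{prop}

\begin{proof}
Here $D=1$. Take $C_0>\max\{6,q\kappa,q(\ep+1)\}$. Since $1/q\le\langle\alpha_1\rangle\le1-1/q$, it follows from \eqref{tau} that, for every $Q$,
\[
  Q/p\le\tau_Q(\alpha_1)<Q-Q/q\le Q-\ep=\tau_Q(\ep).
\]
So for an integer $s\ge0$ with remainder $\bar s$ modulo $Q$,
\begin{equation}\label{carry}
  V_Q(0,s)=1_{\{\tau_Q(\alpha_1)<\bar s\le Q-\ep\}}.
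\end{equation}
Let $U$ be the least power of $p$ with $U\ge q\ep pH$. Define $y_m=(0,U-\ep z_m)$ and $\gamma_m=0$. A good set has $y_B=(0,pU)$, so we take $g_0=\kappa(p-1)!\,F(0,pU)$. The remainder of $pU$ modulo any $Q$ is at most $Q/p$. Hence $\ord_pg_0=0$.

By \eqref{carry}, $\ord_pg(B)\ge0$ for all $B$. If $|B|>p$, the inequality is strict because $p$ divides $(|B|-1)!$. If $|B|\le p$ and $z_B>0$, then $\ep\le\ep z_B\le U/q$. The remainder of $|y_B|$ modulo $U$ then lies in $[U-U/q,U-\ep]$, so $V_U(y_B)=1$ and the inequality is again strict. This proves \eqref{price}.
\end{proof}

\subsection{Rows of equal length}\label{S:rect}

The arrays above are jagged. For the uniform base distribution, a different choice of prices makes them rectangular.

\begin{prop}\label{P:rect}
Suppose $\alpha_\ell=1$ for all $\ell$, and let $r=5D+1$. There is a constant $C_0$ with the following property. Given an $(r,H)$-system and a prime $p\ge C_0H$ with $p\equiv1\pmod r$, we can construct $y$ and $g_0$ satisfying \eqref{cong} in time polynomial in $M$ and $p$. All rows have the same length $N<p$.
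\end{prop}

\begin{proof}
Now $F(s)=D!\prod_\ell s_\ell!/(|s|+D)!$. Let $a=(p-1)/r$, and define
\[
  y_m=\Big(DH-\sum_{\ell=1}^Dz_{m\ell},\ a+z_{m1},\dots,a+z_{mD}\Big),\qquad\gamma_m=D/r.
\]
For large $C_0$, the entries are nonnegative, and $N=D(a+H)$ satisfies $N+D\le p$. Note that $rN+D=Dp+rDH$. Good sets have weight $g_0=\kappa(r-1)!\,F(rDH,p-1,\dots,p-1)$, of order $-D$, and the prices sum to $kD$. We check \eqref{price} according to the size $j=|B|$.

If $j<r$, then $jN+D<(jD+1)p/r<p^2$ for large $C_0$. So $\ord_pF(y_B)\ge-\lfloor jD/r\rfloor$. This exceeds $-jD/r$, because $r$ and $D$ are coprime.

If $j=r$, then $(|y_B|+D)!$ has order $D$. The first entry of $y_B$ is less than $p$, and the others are $p-1$ plus the coordinates of $z_B$. So $\ord_pF(y_B)+D$ is the number of positive coordinates of $z_B$.

If $j>r$, then $V_Q(y_B)$ can be negative only when $Q\le jN+D\le jp$. Let $i$ be the number of powers $Q\le jp$. By \eqref{Vlow}, $\ord_pF(y_B)\ge-iD$, so it suffices that $j>ri$. This is clear for $i=1$. For $i\ge2$ and $p>2r$, we have $j\ge p^{i-1}\ge pi/2>ri$.
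\end{proof}

\subsection{Proof of the main result}\label{S:pf}

\begin{proof}[Proof of Theorem \ref{T:main}]
A prediction algorithm computes $Z(y)$ in $n$ calls on initial segments of the array. If it is randomized, we repeat each call $O(\log n)$ times and take the most frequent answer. Given $Z(y)$, the congruence \eqref{cong} yields the number of solutions modulo $p$.

We use Proposition \ref{P:gen} or \ref{P:exc}, according to the prior. For the last sentence of the theorem, we use Proposition \ref{P:rect} in place of Proposition \ref{P:gen}. Each requires primes in a fixed reduced residue class. By the prime number theorem for arithmetic progressions, $[x,2x]$ contains at least $\sqrt x$ such primes whenever $x$ is at least some constant $x_0$. All our values of $x$ will be polynomial in $\nu$, so the primes can be found by direct search.

(i) For an ordinary prior, build a system from $\varphi$ by Proposition \ref{P:sys}(a), and let $x=\max\{x_0,C_0H,16\nu^2\}$. For an exceptional prior, let $x=\max\{x_0,C_0,16\nu^2\}$, and build a system with $r=p$ for each prime $p$ used. In either case, we obtain $\#\varphi$ modulo $3\nu+1$ distinct primes in $[x,2x]$, using arrays of polynomial size. Since $\#\varphi\le2^{3\nu}$, the Chinese remainder theorem recovers $\#\varphi$.

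For (ii) and (iii), suppose $\#\varphi\in\{0,1\}$, so that one prime suffices. For an ordinary prior, choose $p=O(H)$. For an exceptional prior, fix one admissible prime once and for all. In either case, $r$ is a constant and the rows have length $O(H)$.

(ii) Using Proposition \ref{P:sys}(b), we get an array whose sample size is at most
\[
  n_0=\nu^{L/D}e^{C_2\sqrt{\log\nu}}
\]
for some constant $C_2>0$. Let $C=C_2+1$. Since $1-1/L=D/L$ and $n_0\ge\nu$,
\[
  n_0^{1-1/L}e^{-C\sqrt{\log n_0}}\le\nu e^{-\sqrt{\log\nu}}=o(\nu).
\]
The time bound in (ii) is eventually increasing in $n$. An algorithm meeting it would therefore compute $\#\varphi$ in time $e^{o(\nu)}$, contrary to Theorem \ref{T:unique}.

(iii) Using Proposition \ref{P:sys}(a), we get $M=O(\nu)$ and $n=\nu^{O(1)}$. Time $e^{o(M)}n^{O(1)}$ would again contradict Theorem \ref{T:unique}.
\end{proof}

\section{Examples}\label{S:ex}

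In the first two examples, $L=2$ and $\kappa=\alpha_0=\alpha_1=1$, with action $1$ representing heads.

\subsection{Two coins}

Suppose one coin shows a head and a tail, and another shows a single tail. The recursion in Section \ref{S:alg} gives $\psi(1)=1/2$, $\psi(2)=1/3$, $\psi(1,1)=7/24$, and $\psi(1,2)=5/24$. By \eqref{expand},
\[
  Z=E[(X_1-X_2)(1-X_1)]=\frac12-\frac13-\frac7{24}+\frac5{24}=\frac1{12}.
\]

\subsection{Four coins and the prime 5}

Suppose four coins are flipped $1$, $2$, $2$, and $3$ times, and always land heads. The fifteen terms of \eqref{heads} give $4!\,Z=943/700$. Hence
\[
  5^2\cdot4!\,Z=\frac{943}{28}\equiv1\pmod5.
\]
The residue records the single way of dividing the coins into two groups of four flips, namely $1+3$ and $2+2$.

\subsection{Pennies, thumbtacks, and reviews}

The pressed penny model of \cite[Section 5.2]{DS} has $\alpha_0=\alpha_1=1/2$, which is exceptional. The thumbtack model of \cite{Liu} and \cite[Section 5.3]{DS} has $\alpha_0=\alpha_1=1$, so Proposition \ref{P:rect} applies to it. Under rETH, the optimal exponent for both models is $1/2$. The product review model of \cite[Section 5.4]{DS} has $L=5$ and $\alpha_\ell=1$, and its optimal exponent under rETH is $4/5$. These statements concern arbitrary data under those priors, not the particular data sets in \cite{DS}.

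\end{document}
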